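# Caching in Combination Networks: A Short Proof of the Two-Phase Delivery Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Ji, Piantanida and Tuninetti gave a two-phase delivery of the Maddah-Ali–Niesen (MAN) multicast messages over a combination network with $H$ relays, $K=\binom Hr$ users, $N$ files and cache size $M$. For integer $t=KM/N$ they computed its load. For $N\ge K$ they bounded its gap to the optimum by a factor $1+t/r$ under uncoded placement, and by $2(1+t/r)$ under arbitrary placement. This paper gives a short, self-contained proof of these results. Their second phase is replaced by one XOR and one parity check for each set of $r+1$ relays, so that fragments of different messages no longer have to be matched. Both gap bounds are derived from one entropy inequality, without invoking a shared-link gap theorem. Under the same assumptions, and for each integer $1\le a\le H-r$, the argument also yields a scheme for which $a+t/\binom{r+a-1}{a}$ replaces $1+t/r$.

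## I. Introduction

A caching system fills the users' memories before their requests are known (*placement*) and serves the requests afterwards (*delivery*). Maddah-Ali and Niesen [1] showed that, on a link shared by $K$ users who each store $M$ files' worth of an $N$-file library, one coded transmission can serve $t+1$ users whenever $t=KM/N$ is an integer.

In a *combination network* the server reaches the users only through $H$ relays, and there is one user for every set of $r$ relays. The recipients of a MAN message need not have a relay in common. The question is how much load this adds.

**Related Work.** Ji et al. [2] studied caching in these networks and delivered the MAN messages with an erasure code across the relays. Converse bounds for uncoded placement were given in [3], building on the shared-link converse of [4]; see also [5].

The results reproved here are Theorems 1 and 2 of Wan, Ji, Piantanida and Tuninetti [6]. Their first phase splits each message among the relays that reach the most of its recipients. The work lies in their second phase. Each piece is cut again for every user who missed it. The fragments are sorted into bins indexed by a relay, a user and an auxiliary set of $r-1$ users. Each fragment is then matched with $r-1$ others of equal length [6, Remark 1]. We know of no other proof of their load formula. We recall that the scheme reappears in the journal version of [3], but have not checked that version.

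For optimality, [6] cites the converse of [3] and the shared-link gap theorem of Yu, Maddah-Ali and Avestimehr. As stated in [7, Thm. 1], that theorem gives the factor $2.00884$ in general and the factor $2$ when $N\ge K(K+1)/2$.

**Contributions and Paper Organization.** Section II fixes the model, Section III contains the proofs, and Section IV compares them with those of [6].

*Delivery:* We keep the first phase of [6] and change the second. Within any $r+1$ relays, each user misses exactly one relay and hears all the others. Hence one XOR serves all $r+1$ of these users, and one parity check carries it to them (Section III-C).

*Order optimality:* For $N\ge K$ and integer $t$, Section III-D proves both gap bounds using only basic entropy inequalities. It obtains the constant $2$ also in the range $K\le N<K(K+1)/2$. The entropy estimates are known ones, credited in Remark 2.

*Extension:* Section III-E runs the same argument on sets of $r+a$ relays, for $1\le a\le H-r$.

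The two coding tools are standard. Forming one XOR per subset is the idea of [1], and its form with users labelled by subsets appears in [9], [10]. Erasure codes are the usual way to multicast over a combination network [2], [11]. Our contribution is to apply these tools to the traffic overheard in the first phase.

## II. System Model

**Notation Convention.** We write $[n]=\{1,\dots,n\}$, $\oplus$ for bitwise XOR, and $\mathbb H$ for entropy. We abbreviate $S\setminus\{h\}$ to $S\setminus h$.

**System Model.** The server holds independent files $F_1,\dots,F_N$, each of $B$ uniform bits. It has a separate noiseless link to each relay $h\in[H]$. We *identify each user with its set of relays*. Thus the users are the $K=\binom Hr$ sets $T\subseteq[H]$ of size $r$, where $1\le r\le H$. Relay $h$ has a noiseless link to each user in $\mathcal U_h=\{T:h\in T\}$. Relays have no caches.

Each user stores a function of the files of at most $MB$ bits. The placement is *uncoded* if each cache is a subset of the file bits. User $T$ then requests file $d_T$, and all nodes learn all requests. Each user must decode from its cache and its incoming links, with error probability tending to $0$ as $B\to\infty$.

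The *max-link load* is the largest number of bits on any link, under the worst requests, divided by $B$. Its infimum is $R^\star$ over all schemes, and $R^\star_{\rm u}$ over schemes with uncoded placement.

## III. Delivery Schemes

### A. High Level Description of the Scheme

*MAN placement* [1]. Let $M=tN/K$ with $t\in\{0,\dots,K\}$. Cut each file $F_i$ into subfiles $F_{i,\mathcal W}$ of $w=B/\binom Kt$ bits, one for each set $\mathcal W$ of $t$ users. The users in $\mathcal W$ cache $F_{i,\mathcal W}$.

*MAN messages* [1]. Throughout, $\mathcal J$ ranges over the sets of $t+1$ users. Put
$$W_{\mathcal J}=\bigoplus_{T\in\mathcal J}F_{d_T,\,\mathcal J\setminus\{T\}}.$$
A user $T\in\mathcal J$ has cached every term but its own. So $T$ recovers its file once it has every $W_{\mathcal J}$ with $T\in\mathcal J$.

*Delivery.* Each relay forwards all that it receives to all its users, so we need only count the bits sent to the relays. Let
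$$m_{\mathcal J}=\min_{h\in[H]}|\mathcal J\setminus\mathcal U_h| \tag{1}$$
be the number of recipients that a best relay for $\mathcal J$ fails to reach. The first phase sends each bit of $W_{\mathcal J}$ to a best relay. The second phase reaches each of the $m_{\mathcal J}$ remaining recipients at a cost of $1/r$ bit.

### B. Example

Take $H=4$, $r=2$ and $t=2$, as in [6, Example 1]. The users $12,13,\dots,34$ are the edges of the complete graph on the relays. There are 20 messages of $w=B/15$ bits, one for each triple of edges.

*First phase.* The message of a star goes to its centre. That of a triangle is split among its three vertices, and that of a path between its two inner vertices. Each relay receives $5w$ bits.

*Second phase.* Let $D_{23,1}$ be everything that user $23$ wants from relay $1$. It consists of a third of $W_{\{12,13,23\}}$ and halves of $W_{\{12,14,23\}}$ and $W_{\{13,14,23\}}$, which makes $4w/3$ bits. Define $D_{13,2}$ and $D_{12,3}$ likewise, and cut
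$$Y=D_{23,1}\oplus D_{13,2}\oplus D_{12,3}$$
into halves $Y'$ and $Y''$. Send $Y'$, $Y''$ and $Y'\oplus Y''$ to relays $1$, $2$ and $3$.

User $23$ obtains $Y$ from relays $2$ and $3$. These relays have already given it $D_{13,2}$ and $D_{12,3}$, so it finds $D_{23,1}$. Users $13$ and $12$ decode in the same way. Treating all four triples of relays adds $2w$ bits per relay, and the load is $7/15$.

### C. Detailed Description of the Scheme

Take $B$ to be a multiple of $r\,H!\binom Kt$, so that all splits below are exact.

**First phase.** Split each $W_{\mathcal J}$ into equal pieces, one for each relay attaining the minimum in (1), and send each piece to its relay.

For a user $T$ and a relay $h\notin T$, let $D_{T,h}$ be the concatenation, in a fixed order, of the pieces sent to $h$ from messages $W_{\mathcal J}$ with $T\in\mathcal J$. User $T$ now lacks only the strings $D_{T,h}$. Every user connected to $h$ knows $D_{T,h}$.

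For any permutation $\pi$ of the relays, the piece of $W_{\pi\mathcal J}$ at $\pi h$ is as long as the piece of $W_{\mathcal J}$ at $h$. Hence all relays receive equally many bits. Any pair $(T,h)$ with $h\notin T$ is mapped to any other by some $\pi$, so all the strings $D_{T,h}$ have the same length $L$.

**Second phase.** For each set $S$ of $r+1$ relays, form
$$Y_S=\bigoplus_{h\in S}D_{S\setminus h,\,h}. \tag{2}$$
Cut $Y_S$ into $r$ blocks of $L/r$ bits and append their XOR as a parity block. Send one of the $r+1$ blocks to each relay of $S$.

To obtain $D_{T,h}$, user $T$ takes $S=T\cup\{h\}$. It receives $r$ of the $r+1$ blocks, and these determine $Y_S$. Every other term of (2) is $D_{S\setminus g,\,g}$ for a relay $g\in T$, so the user already knows it. Cancelling these terms leaves $D_{T,h}$.

**Performance.** The first phase sends $w$ bits per message. The second sends one block of $L/r$ bits for each pair $(S,h)$ with $h\in S$, that is, for each string $D_{S\setminus h,h}$. Its cost is therefore $1/r$ of the total length of the strings. Each bit of $W_{\mathcal J}$ lies in exactly $m_{\mathcal J}$ strings, so the two phases together send
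$$w\sum_{\mathcal J}\left(1+\frac{m_{\mathcal J}}r\right)$$
bits. Both phases load the $H$ relays equally. Dividing by $HB$ proves the following theorem, whose last sentence follows by memory sharing.

**Theorem 1** ([6, Thm. 1]). *For a combination network with $t=KM/N\in\{0,\dots,K\}$, MAN placement and MAN messages achieve the load $R_1$ below with zero error. Thus*
$$R^\star_{\rm u}\le R_1:=\sum_{\mathcal J:\,|\mathcal J|=t+1}\frac{1+\min_{h\in[H]}|\mathcal J\setminus\mathcal U_h|/r}{H\binom Kt}. \tag{3}$$
*The lower convex envelope of these memory–load points is achievable.*

In [6] the sum is misprinted as running over $|\mathcal J|=t$. The derivation and the examples there use $|\mathcal J|=t+1$.

**Remark 1.** The same argument verifies the original code of [6]. In our notation, that code cuts each $D_{T,h}$ into $r$ equal parts $D^g_{T,h}$, $g\in T$. For each $S$ and each $g\in S$, it sends $\bigoplus_{h\in S\setminus g}D^g_{S\setminus h,h}$ to relay $g$. A user $T\subset S$ with $g\in T$ again knows every term but its own, and there is again one block of $L/r$ bits per pair $(S,g)$. That code therefore has load $R_1$, and Theorems 1 and 2 hold for it too.

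### D. Optimality Results for the Scheme

**Theorem 2** ([6, Thm. 2]). *If $N\ge K$ and $M=tN/K$ with $t\in\{0,\dots,K\}$, then*
$$R_1\le\left(1+\frac tr\right)R^\star_{\rm u}\qquad\text{and}\qquad R_1\le2\left(1+\frac tr\right)R^\star .$$

*Proof.* Put $x=(K+1)/(t+1)$, so that $\binom K{t+1}/\binom Kt=x-1$. Some relay reaches a member of $\mathcal J$, so $m_{\mathcal J}\le t$, and (3) gives $HR_1\le(1+t/r)(x-1)$. It remains to show
$$HR^\star_{\rm u}\ge x-1\qquad\text{and}\qquad HR^\star\ge\frac{x-1}2. \tag{4}$$

Take any scheme of load $R$. List the users in some order and give them distinct requests. Let the $k$-th user have cache $Z_k$ and request $d_k$. Let $X$ be everything the server sends, and put
$$C_k=(Z_1,\dots,Z_k,\,F_{d_1},\dots,F_{d_{k-1}}).$$
File $F_{d_k}$ can be decoded from $(X,C_k)$. By Fano's inequality,
$$\mathbb H(F_{d_k}\mid C_k)\le\mathbb H(X\mid C_k)-\mathbb H(X\mid C_k,F_{d_k})+o(B).$$
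Since $C_{k+1}$ contains $(C_k,F_{d_k})$, the differences on the right sum to at most $\mathbb H(X)\le HRB$.

Let $e_k\ge0$ be the average of $\mathbb H(F_{d_k}\mid C_k)/B$ over all orders of the users and all choices of distinct requests. Then
$$HR\ge e_1+\dots+e_K-o(1). \tag{5}$$

*Uncoded placement.* Here $\mathbb H(F_{d_k}\mid C_k)$ counts the bits of $F_{d_k}$ cached by none of the first $k$ users. So $e_k$ is the probability that a uniformly chosen library bit is cached by none of the first $k$ users in a random order.

If the bit is cached by $j$ users, each of the other $K-j$ users precedes all of them with probability $1/(j+1)$. The cache size gives $\mathbb E j\le KM/N=t$. By Jensen's inequality,
$$\sum_ke_k=\mathbb E\,\frac{K-j}{j+1}=\mathbb E\,\frac{K+1}{j+1}-1\ge x-1.$$

*Arbitrary placement.* Fix the order and $d_1,\dots,d_{k-1}$. The first $k$ caches hold at most $kMB$ bits. Given $C_k$, the other $N-k+1$ files therefore have joint entropy at least $(N-k+1-kM)B$. The sum of their individual conditional entropies is no smaller, and $d_k$ is uniform among them. Hence
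$$e_k\ge1-\frac{kM}{N-k+1}\ge1-\frac{kt}{K-k+1}, \tag{6}$$
where the second step uses $M=tN/K$ and $N\ge K$. As $e_k\ge0$,
$$(K+1)e_k\ge(K-k+1)e_k\ge K+1-k(t+1),\qquad\text{so}\qquad e_k\ge1-\frac kx. \tag{7}$$
Since $1\le x\le K+1$, there is an $s\in[K]$ with $s\le x\le s+1$. Keeping the first $s$ terms,
$$\sum_ke_k\ge s-\frac{s(s+1)}{2x}=\frac{x-1}2+\frac{(x-s)(s+1-x)}{2x}\ge\frac{x-1}2. \tag{8}$$

Letting $B\to\infty$ in (5) gives both parts of (4). ∎

**Remark 2.** The inequality behind (5) is [7, Lemma 2] and [8, Lemma 7]. The bound for uncoded placement, and the averaging that proves it, are due to [4], [5]. The first inequality in (6) is due to Wang, Saeedi Bidokhti and Wigger [8, Lemma 9]. The identity in (8) is used in [7, Eq. (24)] for $N\ge K(K+1)/2$. What we add is (7). At integer $t$ it makes that identity apply for every $N\ge K$, so the analysis leading to the constant $2.00884$ is not needed.

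### E. An Extension of the Delivery Scheme

This subsection is not needed for Theorems 1 and 2. Fix an integer $1\le a\le H-r$ and take $B$ suitably divisible. Let $m_{\mathcal J,a}$ be the minimum, over sets $A$ of $a$ relays, of the number of users in $\mathcal J$ disjoint from $A$.

**First phase.** Split $W_{\mathcal J}$ equally among the minimizing sets $A$, and send the piece assigned to $A$ to every relay of $A$. For $T\cap A=\emptyset$, let $D_{T,A}$ concatenate the pieces assigned to $A$ that user $T$ wants. Every user meeting $A$ knows this string. Permuting the relays shows, as before, that all these strings have a common length $L$.

**Second phase.** For each set $S$ of $r+a$ relays, form
$$Y_S=\bigoplus_{A\subset S,\ |A|=a}D_{S\setminus A,\,A}.$$
Use a Reed–Solomon code to encode $Y_S$ into $r+a$ blocks of $L/r$ bits, any $r$ of which determine it. Send one block to each relay of $S$.

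Each user $T\subset S$ recovers $Y_S$. Every $a$-subset of $S$ other than $S\setminus T$ meets $T$, so the user cancels all terms except $D_{T,S\setminus T}$. As $S$ varies, it obtains every string it lacks.

**Performance.** The first phase sends $aw$ bits per message. The second sends $(r+a)L/r$ bits for every $\binom{r+a}a$ strings, which is $L/\binom{r+a-1}a$ bits per string. Each bit of $W_{\mathcal J}$ lies in exactly $m_{\mathcal J,a}\le t$ strings, and the relays are equally loaded. Together with (4), this proves the following.

**Theorem 3.** *For $t=KM/N\in\{0,\dots,K\}$ and each integer $1\le a\le H-r$,*
$$R^\star_{\rm u}\le R_a:=\sum_{\mathcal J:\,|\mathcal J|=t+1}\frac{a+m_{\mathcal J,a}\big/\binom{r+a-1}a}{H\binom Kt}.$$
*If also $N\ge K$, then $R_a\le f_aR^\star_{\rm u}$ and $R_a\le2f_aR^\star$, where $f_a=a+t\big/\binom{r+a-1}a$.*

## IV. Comparisons and Conclusions

The proof of Theorem 1 uses one family of strings and one sum, Eq. (2). It needs none of the per-user fragments, auxiliary user sets, bins or matching of [6]. Symmetry is used only to compare lengths. The proof of Theorem 2 replaces the two converse theorems cited in [6] with two estimates of the sum in (5).

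Theorem 3 can improve the guaranteed factor when $t$ is large compared with $r$. For example, take $r=4$, $t=40$, $H\ge8$ and $N\ge K$. Under uncoded placement, the factors for $a=1,2,3$ are $11$, $6$ and $5$, whatever the value of $H$. This compares guarantees only. We do not claim that $R_a$ is below the load of every other known scheme.
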